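# Limits of defense and inference in an election interference game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A country whose election is under attack can choose the objective of the agency that defends it. We determine how much this choice can achieve in the differential game of Dewhurst, Danforth, and Dodds, in which an attacker (Red) and a defender (Blue) steer a noisy poll and value each other's expenditure with weights $\lambda_R$ and $\lambda_B$. We assume $\lambda_R\lambda_B<1$, bounded payoffs, and equilibria given by bounded solutions of the Hamilton-Jacobi-Bellman equations. Rapid oscillations of height $k$ in Blue's final payoff can imitate any change in *Red's* final payoff whose range is at most an explicit number $G(k)$. For $\lambda_R+\lambda_B\ne2$, Blue payoffs of range at most $k$ can make the probability of overturning the voters' choice arbitrarily small if and only if Red's payoff has range at most $G(k)$. If $\lambda_R>0$, some $k$ works against each attacker, and we find the sharp lower bound on the cost of such a defense. If $\lambda_R=0$, then $G$ vanishes. For $\lambda_R>0$ and Lipschitz Red payoffs, $G(k)$ is also the limiting minimax error in estimating Red's preference between two results from noisy polls and controls.

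## I. Introduction

A defense of an election succeeds when the winner is the candidate whom the voters would have chosen on their own. Resisting an attacker does not guarantee this, because the defender's operations also move the polls.

Dewhurst, Danforth, and Dodds [1] modeled this conflict as a stochastic differential game between a foreign service, Red, and a domestic service, Blue. In their model each player may gain from seeing the other spend. They observed that it is unclear which final payoff expresses Blue's wish to minimize interference, and they proposed three candidates. They also proposed inferring both players' final payoffs from data, and did so for the 2016 U.S. presidential election. We are unaware of any result on the best possible Blue payoff or on the limits of this inference.

Election defense has also been studied as a zero-sum allocation game [2], and choosing an agent's objective for strategic advantage is a classical idea in economics [3, 4]. Existence and uniqueness for broad classes of quadratic Bellman systems with regular final conditions are treated in [5, 6]. The closest mathematical work is that of Wang [7], which includes the case $\lambda_R=\lambda_B=0$ with path-dependent payoffs. Wang solves the game for two-valued payoffs and shows that attainable initial values have convex closure in suitable coordinates. Those coordinates transform each player's value separately, so the effect studied here does not occur.

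We borrow three further ideas. Our change of variables is an instance of the projective flatness of surfaces with constant Christoffel symbols [8]. Our use of convex functions and convex hulls follows the theory of martingales on manifolds [9, 10]. Effective initial data produced by rapid oscillation are familiar for scalar equations [11].

We hold Red's payoff fixed and vary only Blue's. Under the assumptions of Sec. II A, we find that the pairs of payoffs that can be imitated in this way fill an explicit lens-shaped region (Theorem 1). The mechanism is simple. Fine ripples in Blue's payoff make Blue spend at the last moment while hardly moving the vote. If Red values this spending and the ripples lie where Red's candidate loses, Red has no reason to interfere beforehand.

For $\lambda_R+\lambda_B\neq2$, we show that no other design neutralizes Red with a smaller stake (Theorem 2) or, among designs with bounded stakes, at a lower cost (Theorem 3). We then show that the same ripples conceal Red's preferences from an observer (Theorem 4).

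## II. Theory

### A. Election interference model

The latent poll of [1] obeys
$$dX_t=(u_R+u_B)\,dt+\sigma\,dW_t,\qquad X_0=y,$$
and the sign of $X_T$ decides the election. Player $i\in\{R,B\}$, whose opponent is $\neg i$, minimizes
$$E\Big\{\Phi_i(X_T)+\int_0^T(u_i^2-\lambda_iu_{\neg i}^2)\,dt\Big\}.$$
**Throughout, we assume $\lambda_R,\lambda_B\ge0$ and $\lambda_R\lambda_B<1$.**

We rescale the value functions and final conditions by $v_i=V_i/(2\sigma^2)$ and $\phi_i=\Phi_i/(2\sigma^2)$. We use the time to go $s=\sigma^2(T-t)/2$, whose largest value is $S=\sigma^2T/2$. A prime denotes $\partial_x$. We write $p=v_R'$, $q=v_B'$, $L=\partial_s-\partial_x^2$, and $P_s=e^{s\partial_x^2}$ for the heat semigroup. The Hamilton-Jacobi-Bellman equations of [1] become
$$Lv_R=-(p^2+2pq+\lambda_Rq^2),\qquad Lv_B=-(q^2+2pq+\lambda_Bp^2),\tag{1}$$
with control policies $u_R=-\sigma^2p$ and $u_B=-\sigma^2q$. Adding a constant vector to $v=(v_R,v_B)$ changes neither the equations nor the policies.

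We use the following terms.

- An *equilibrium* is a bounded classical solution of Eq. (1) on $(0,S]\times\mathbb R$, with $v'$ bounded on $[\varepsilon,S]\times\mathbb R$ for every $\varepsilon>0$.
- It has *final condition* $\phi$, a bounded Borel pair, if $v(s,x)\to\phi(x)$ for almost every $x$ as $s\downarrow0$.
- The *stake* of player $i$ is $\operatorname{osc}\phi_i=\sup\phi_i-\inf\phi_i$, with essential supremum and infimum.
- Equilibria *converge* if they are uniformly bounded and $v,v',v''$ converge locally uniformly on $(0,S]\times\mathbb R$.
- A *smooth* function is one whose derivatives of all orders are bounded.

Without interference the poll would be $X^0_t=y+\sigma W_t$. We measure an equilibrium by its *overturn probability* and by each player's *spending*:
$$\mathcal O(v)=\Pr(\operatorname{sgn}X_T\ne\operatorname{sgn}X_T^0),\qquad \mathcal E_i(v)=\frac1{2\sigma^2}E\int_0^Tu_i^2\,dt.$$

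### B. Subgame-perfect Nash equilibria

#### 1. Value functions

Let $\omega=(\alpha,\beta)$ and $f=\exp(-\omega\cdot v)$. Equation (1) gives
$$Lf/f=(\alpha+\lambda_B\beta-\alpha^2)p^2+2(\alpha+\beta-\alpha\beta)pq+(\lambda_R\alpha+\beta-\beta^2)q^2.$$
This equals $2(1-\lambda_R\lambda_B)pq$ whenever
$$\beta(\beta-1)=\lambda_R\alpha,\qquad \alpha(\alpha-1)=\lambda_B\beta,\qquad(\alpha-1)(\beta-1)=\lambda_R\lambda_B.\tag{2}$$

Suppose that $\lambda_R>0$. The first equation determines $\alpha$, and the second is the third multiplied by $\beta/\lambda_R$. The third becomes
$$\beta(\beta-1)^2-\lambda_R(\beta-1)-\lambda_R^2\lambda_B=0.\tag{3}$$
This cubic is positive at $0$ and negative just to the right of $1$. It therefore has roots $\beta_1<0<\beta_2<\beta_3$, with $\beta_3>1$ and $\beta_1+\beta_2+\beta_3=2$. These give three solutions $\omega_1,\omega_2,\omega_3$ of Eq. (2).

If $\lambda_R=0$, we take instead $\omega_1=(1,0)$ and $\omega_{2,3}=\big((1\mp\sqrt{1+4\lambda_B})/2,\,1\big)$.

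In both cases the three points are not collinear, so
$$F(w)=\big(e^{(\omega_2-\omega_1)\cdot w},\,e^{(\omega_2-\omega_3)\cdot w}\big)$$
is a diffeomorphism from $\mathbb R^2$ onto $(0,\infty)^2$. The functions $f_j=\exp(-\omega_j\cdot v)$ all solve the same linear equation. Their ratios $\zeta=(f_1/f_2,f_3/f_2)=F(v)$ therefore satisfy
$$L\zeta=b\,\zeta',\qquad b=2f_2'/f_2.\tag{4}$$

**Lemma 1.** *For each $N$ there is an even $n\ge4$ such that every equilibrium with $|v|\le N$ and every $a\in\mathbb R^2$ with $|a|\le N$ satisfy*
$$L|\zeta-a|^n\le-\tfrac n2|\zeta-a|^{n-2}|\zeta'|^2,\tag{5}$$
$$|\zeta(s,\cdot)-a|^n\le P_{s-r}|\zeta(r,\cdot)-a|^n\qquad(0<r<s).\tag{6}$$
*If $v$ has final condition $\phi$, then Eq. (6) also holds at $r=0$, with $\zeta(0,\cdot)=F(\phi)$.*

*Proof.* Where $\zeta\ne a$, put $h=(\zeta-a)\cdot\zeta'/|\zeta-a|$. By Eq. (4),
$$L|\zeta-a|^n=n|\zeta-a|^{n-2}\big[b|\zeta-a|h-(n-2)h^2-|\zeta'|^2\big].$$
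The first two terms in the bracket sum to at most $b^2|\zeta-a|^2/(4n-8)$. Since $|b|\le C(N)|\zeta'|$, this is at most $|\zeta'|^2/2$ for large $n$. Where $\zeta=a$, both sides of Eq. (5) vanish. The maximum principle gives Eq. (6), and dominated convergence extends it to $r=0$. ∎

We use two consequences repeatedly. First, a compact convex set is the intersection of the closed discs containing it. Hence $\zeta$ stays in the closed convex hull of the range of $F(\phi)$, and $\sup|v|$ is bounded in terms of $\sup|\phi|$. Second, taking $a=F(\phi(x))$ at a Lebesgue point $x$ of $\phi$ gives
$$v(s,x+\xi\sqrt s)\to\phi(x)\quad\text{as }s\downarrow0,\text{ locally uniformly in }\xi.\tag{7}$$

The next lemma is of the type proved in [5, 6]. We need it for measurable final conditions, so we prove it in the Appendix.

**Lemma 2.**

(a) *If $|v|\le N$, then $|v'|\le C(N)s^{-1/2}$ and $|v''|\le C(N)s^{-1}$.*

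(b) *Every uniformly bounded sequence of equilibria has a subsequence converging to an equilibrium. If their final conditions converge to $\phi$ in $L^1_{\rm loc}$, the limit has final condition $\phi$.*

(c) *Every bounded Borel $\phi$ is the final condition of an equilibrium. This equilibrium is unique if $\phi$ is Lipschitz.*

We do not assume uniqueness for other $\phi$. Our constructions work for every choice of equilibrium.

#### 2. The electoral process

By Lemma 2(a), the drift of $X$ is Lipschitz in $x$ up to each $t<T$ and is bounded by $C(T-t)^{-1/2}$. Thus $X$ is defined on $[0,T]$ for every Brownian path.

**Lemma 3.** *Let $v$ be an equilibrium with $|v|\le N$.*

(a) *Each player's conditional expected spending after any stopping time is at most $C(N)$. The relative entropy of the law of $X$ with respect to that of $X^0$ is at most $C(N)$.*

(b) *If $v$ has final condition $\phi$, then*
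$$\lambda_R\mathcal E_B=E\phi_R(X_T)-v_R(S,y)+\mathcal E_R.\tag{8}$$

(c) *If $v^m\to v$, then $X^m\to X$ uniformly on $[0,T]$ almost surely, $\mathcal O(v^m)\to\mathcal O(v)$, and $Eg(X^m_T)\to Eg(X_T)$ for every bounded Borel $g$.*

*Proof.* Along the path, Itô's formula gives
$$dv_R=\tfrac{\sigma^2}2(\lambda_Rq^2-p^2)\,dt+\sigma p\,dW,\qquad dv_B=\tfrac{\sigma^2}2(\lambda_Bp^2-q^2)\,dt+\sigma q\,dW.\tag{9}$$
The bounded process $v_R+\lambda_Rv_B$ has drift $-\frac{\sigma^2}2(1-\lambda_R\lambda_B)p^2$. This bounds Red's spending, and the argument for Blue is symmetric. By Girsanov's theorem, the entropy on $[0,t]$ is at most $2(\mathcal E_R+\mathcal E_B)$. Letting $t\uparrow T$ proves (a).

In particular $X_T$ has a density, so it is almost surely a Lebesgue point of $\phi$. The variables $(X_t-X_T)/\sqrt s$ are tight. Equation (7) then gives $v(s,X_t)\to\phi(X_T)$ in probability, and taking expectations in Eq. (9) proves (b).

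For (c), Gronwall's inequality gives convergence up to each $t<T$, and the remaining drift contributes at most $C\sqrt{T-t}$. Since $X_T\ne0$ almost surely, $\mathcal O$ converges. By (a), the densities of $X_T^m$ relative to the law of $X^0_T$ are uniformly integrable. This extends weak convergence to bounded Borel $g$. ∎

### C. Choice of Blue's final condition

#### 1. The lens

For $k>0$, define
$$K_k=F^{-1}\big(\operatorname{conv}F(\{0\}\times[0,k])\big),\qquad G(k)=\max_{w\in K_k}(-w_R).$$
If $\lambda_R=0$, the second component of $F$ depends only on $w_R$. In that case $K_k=\{0\}\times[0,k]$ and $G=0$.

If $\lambda_R>0$, put $\mu=\beta_2-\beta_1$ and $\nu=\beta_3-\beta_2$. Since the roots sum to $2$,
$$F_1(w)=e^{\mu[w_B-(\beta_3-1)w_R/\lambda_R]},\qquad F_2(w)=e^{-\nu[w_B+(1-\beta_1)w_R/\lambda_R]}.$$
Hence $F_1^{1/\mu}F_2^{1/\nu}=e^{-(\mu+\nu)w_R/\lambda_R}$. The image of $\{0\}\times[0,k]$ is an arc of the strictly convex curve $F_1^{1/\mu}F_2^{1/\nu}=1$. Its convex hull is the region between the arc and its chord, so
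$$K_k=\big\{w:\ w_R\le0,\ \ (1-e^{-\nu k})F_1(w)+(e^{\mu k}-1)F_2(w)\le e^{\mu k}-e^{-\nu k}\big\}.$$
The maximum of $-w_R$ is attained on the chord, which gives
$$\boxed{\,G(k)=\frac{\lambda_R}{\mu+\nu}\max_{0\le z\le1}\left[\frac{\log(1-z+ze^{\mu k})}{\mu}+\frac{\log(1-z+ze^{-\nu k})}{\nu}\right].}\tag{10}$$
For small $k$ the bracket is $\frac12(\mu+\nu)z(1-z)k^2+O(k^3)$. It never exceeds $k$, and at $z=1/2$ it is at least $k-O(1)$. Therefore
$$G(k)=\frac{\lambda_Rk^2}8+O(k^3)\ \text{ as }k\to0,\qquad 0\le\frac{\lambda_Rk}{\beta_3-\beta_1}-G(k)\le C\ \text{ for all }k.\tag{11}$$

The functions $F_1$ and $F_2$ are convex and decrease in $w_R$. Thus $K_k$ is convex, and moving any of its points horizontally to $w_R=0$ keeps it in $K_k$. If $(-G(k),d)$ is a point at which the maximum is attained, then
$$[-G(k),0]\times\{d\}\ \subset\ K_k\ \subset\ [-G(k),0]\times[0,k].\tag{12}$$
Convexity and Eq. (12) also hold when $\lambda_R=0$.

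The following explicit solution adapts the segment formula of [7, Lemma 2.3] to Eq. (1).

**Lemma 4.** *There is a continuous map $\gamma$ from $[0,k]\times[0,1]$ onto $K_k$ with the following property. For every constant vector $c$, every $\kappa\in[0,k]$, and every Borel set $A$, each equilibrium with final condition $c+(0,\kappa1_A)$ equals $c+\gamma(\kappa,P_s1_A)$.*

*Proof.* We may take $c=0$. Define
$$w(\kappa,z)=F^{-1}\big((1-z)F(0,0)+zF(0,\kappa)\big),\qquad g_\kappa(z)=\frac{\int_0^ze^{-2\omega_2\cdot w(\kappa,r)}\,dr}{\int_0^1e^{-2\omega_2\cdot w(\kappa,r)}\,dr},$$
and $\gamma(\kappa,\theta)=w(\kappa,g_\kappa^{-1}(\theta))$. The chords from $F(0,0)$ sweep out the convex hull of the arc, so $\gamma$ is onto.

By the convex hull property, $v=w(\kappa,z(s,x))$ for some $z$ with values in $[0,1]$. This settles the case $\kappa=0$. For $\kappa>0$, Eq. (4) reads $Lz=(\partial_z^2g_\kappa/\partial_zg_\kappa)(z')^2$, which says that $Lg_\kappa(z)=0$. Since $g_\kappa(z)$ is bounded and tends to $1_A$ almost everywhere, it equals $P_s1_A$. ∎

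#### 2. The games that Blue can imitate

Fix a bounded Borel pair $\phi$. Let $\mathcal S(\phi,k)$ be the set of equilibria with final condition $\phi+(0,\rho)$ for some Borel $\rho$ with $0\le\rho\le k$. Red's final condition is the same for all of them, and they are uniformly bounded.

**Theorem 1.**

(a) *Every $v$ in the closure of $\mathcal S(\phi,k)$ satisfies*
$$\operatorname{dist}\big(v(s,x)-\phi(x),K_k\big)\to0\quad\text{as }s\downarrow0$$
*for almost every $x$. The convergence is uniform in $x$, $v$, and $\phi$ when $\phi$ has a given bound and Lipschitz constant.*

(b) *Conversely, let $\psi$ be Borel with $\psi-\phi\in K_k$ almost everywhere. There are smooth $\rho^m$ with $0\le\rho^m\le k$ such that, for any equilibria $v^m$ with final conditions $\phi+(0,\rho^m)$, every subsequential limit has final condition $\psi$.*

If $\psi$ is Lipschitz, Lemma 2 shows that the whole sequence in (b) converges to the unique equilibrium for $\psi$.

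*Proof of (a).* Take a disc with center $a$ and radius $R_0$ that contains $F(K_k)$. For all $x$ and $\xi$,
$$\big|F\big(\phi(\xi)-\phi(x)+(0,\rho(\xi))\big)-a\big|\le R_0+C|\phi(\xi)-\phi(x)|.$$
Applying Eq. (6) to the equilibrium $v-\phi(x)$ gives
$$\big|F\big(v(s,\cdot)-\phi(x)\big)-a\big|^n\le P_s\big(R_0+C|\phi-\phi(x)|\big)^n.\tag{13}$$
Here $C$ and $n$ do not depend on $\rho$, $v$, or $x$, so the inequality passes to the closure. If $x$ is a Lebesgue point of $\phi$, the right side evaluated at $x$ tends to $R_0^n$. In the Lipschitz case it does so uniformly.

By compactness, every neighborhood of $F(K_k)$ contains the intersection of finitely many such discs, even after their radii are slightly increased. This proves (a).

*Proof of (b).* Put $w=\psi-\phi$ and divide $\mathbb R$ into dyadic intervals $I$ of length $2^{-m}$. Since $K_k$ is convex, the average of $w$ over $I$ equals $\gamma(\kappa_I,\theta_I)$ for some $\kappa_I$ and $\theta_I$. Let $A_\theta=[0,\theta)+\mathbb Z$. On each $I$ we place the square wave
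$$x\mapsto\kappa_I1_{A_{\theta_I}}(4^mx),$$
and we obtain $\rho^m$ by mollifying at scale $8^{-m}$.

As $\tau\to\infty$, $P_\tau1_{A_\theta}\to\theta$ uniformly in space and in $\theta$. Hence
$$\varepsilon(\tau)=\sup_{\kappa,\theta,\xi}\big|\gamma(\kappa,P_\tau1_{A_\theta}(\xi))-\gamma(\kappa,\theta)\big|\to0.$$

Almost every $x$ is a Lebesgue point of both $\phi$ and $w$. By the Borel-Cantelli lemma, almost every $x$ also lies at distance at least $3^{-m}$ from $2^{-m}\mathbb Z$ for all large $m$. Fix such an $x$ and consider the rescaled solutions
$$(\tau,\xi)\mapsto v^m(16^{-m}\tau,\ x+4^{-m}\xi).$$
Every subsequence has a further subsequence along which $\kappa_I$ and $\theta_I$ (for $I\ni x$) and the fractional part of $4^mx$ converge. Call the limits $\kappa$, $\theta$, and $\xi_0$. Then $\gamma(\kappa,\theta)=w(x)$, and the rescaled final conditions converge in $L^1_{\rm loc}$ to $\phi(x)+(0,\kappa1_{A_\theta}(\xi_0+\cdot))$. Lemmas 2(b) and 4 give
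$$\limsup_m|v^m(16^{-m}\tau,x)-\psi(x)|\le\varepsilon(\tau).$$

Now let $v$ be a subsequential limit of $v^m$. Apply Eq. (6) to $v^m$ with $r=16^{-m}\tau$. Let $m\to\infty$ using the reverse Fatou lemma, and then let $\tau\to\infty$. The result is
$$|F(v(s,\cdot))-a|^n\le P_s|F(\psi)-a|^n.$$
Taking $a=F(\psi(x))$ at a Lebesgue point $x$ of $\psi$ shows that $v(s,x)\to\psi(x)$. ∎

### D. Neutralizing interference

#### 1. The least stake

Blue might hope to protect the result by pushing back exactly as hard as Red pushes. Except on one line of parameters, no equilibrium with active players protects it.

**Lemma 5.** *If $\lambda_R+\lambda_B\ne2$, every equilibrium with $\mathcal O(v)=0$ is constant.*

*Proof.* Let $z(t,x)=\Pr(X_T>0\mid X_t=x)$. For $t<T$ this is a classical solution of the backward Kolmogorov equation. Since the events $X_T>0$ and $X_T^0>0$ agree almost surely,
$$z(t,X_t)=\mathcal N\big(X_t^0/(\sigma\sqrt{T-t})\big),$$
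where $\mathcal N$ is the standard normal distribution function. Before time $T$ the transition laws of $X$ are equivalent to Lebesgue measure, so $0<z<1$ everywhere.

The function $g=\sigma\sqrt{T-t}\,\mathcal N^{-1}(z)$ is thus of class $C^{1,2}$ and satisfies $g(t,X_t)=X_t^0$. Comparing martingale parts, and using the full support of $X_t$, gives $g'\equiv1$ for $0<t<T$. Hence $g=x+c(t)$. Comparing drifts then shows that $p+q$ does not depend on $x$.

Since $p+q$ is the derivative of the bounded function $v_R+v_B$, it vanishes. Adding the two equations in (1) now gives
$$\partial_s(v_R+v_B)=(2-\lambda_R-\lambda_B)p^2.$$
The left side does not depend on $x$. Neither, therefore, does the continuous function $p$, and boundedness of $v_R$ forces $p=0$. Thus $p=q=0$ and $v$ is constant. ∎

The excluded line is a true exception. On it, any solution of $Lv_R=(1-\lambda_R)p^2$ gives a solution of Eq. (1) with $v_B=-v_R$, whose policies cancel exactly.

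**Theorem 2.** *Let $\lambda_R+\lambda_B\ne2$, let $\phi_R$ be bounded and Borel, and let $k>0$. The infimum of $\mathcal O$ over all equilibria with Red final condition $\phi_R$ and Blue stake at most $k$ is zero if and only if*
$$\operatorname{osc}\phi_R\le G(k).$$
*When this inequality holds, there are smooth $\phi_B^m$ with values in $[0,k]$ for which, in any choice of equilibria, $\sup_{t\le T}|X_t^m-X_t^0|\to0$ almost surely.*

*Proof.* After adding constants to Blue's final condition, the equilibria in question form $\mathcal S((\phi_R,0),k)$. Suppose that $\mathcal O(v^m)\to0$ along a sequence in this set. By Lemmas 2, 3, and 5, a subsequence converges to a constant $(c_R,c_B)$. Theorem 1(a) gives $(c_R-\phi_R(x),c_B)\in K_k$ almost everywhere. By Eq. (12),
$$c_R\le\phi_R\le c_R+G(k)\quad\text{almost everywhere}.\tag{14}$$

Conversely, suppose that $\operatorname{osc}\phi_R\le G(k)$, and let $\psi$ be the constant $(\inf\phi_R,d)$. By Eq. (12), $\psi-(\phi_R,0)\in K_k$ almost everywhere. Theorem 1(b) gives equilibria converging to this constant, whose electoral process is $X^0$. Lemma 3(c) completes the proof. ∎

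By Eq. (11), every $\lambda_R>0$, however small, allows Blue to neutralize each bounded Red payoff with some finite stake. If $\lambda_R=0$ and $\phi_R$ is not constant, the overturn probability is bounded away from zero for each $k$.

#### 2. The least spending

Call a sequence of equilibria *neutralizing* if Red's final condition is fixed, Blue's stakes are bounded, and $\mathcal O\to0$. To make such a sequence cheap, Blue must discourage Red from responding to the ripples. Small ripples do this: they can give Red a benefit of order $k^2$ while provoking spending of order only $k^4$.

**Lemma 6.** *There are $k_0,C_0>0$, depending only on $\lambda_R$ and $\lambda_B$, such that for every bounded Borel $\phi$ and every $k\le k_0$,*
$$\limsup_{t_0\uparrow T}\ \sup_{v\in\mathcal S(\phi,k)}\frac1{2\sigma^2}E\int_{t_0}^Tu_R^2\,dt\le C_0k^4.$$

*Proof.* Choose $C_1$ with $G(k)<C_1k^2$ for $0<k\le1$. By Eq. (12), the rectangle $Q=\{|w_R|<C_1k^2,\ |w_B|<2k\}$ is a neighborhood of $K_k$. For $t_0\le t<T$ put $w_t=v(s,X_t)-\phi(X_{t_0})$. Let $\tau$ be the first such time with $w_t\notin Q$, or $T$ if there is none.

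We claim that $\Pr(\tau<T)\to0$ uniformly in $v$ as $t_0\uparrow T$. First evaluate this event on the path $X^0$ in place of $X$. For each disc used in Eq. (13),
$$|F(w_t)-a|^n\le E\Big[\big(R_0+C|\phi(X^0_T)-\phi(X^0_{t_0})|\big)^n\,\Big|\,\mathcal F_t\Big].$$
The right side is a martingale that does not depend on $v$ and is at least $R_0^n$. Its mean tends to $R_0^n$, as one sees by approximating $\phi$ by continuous functions. Doob's inequality, applied to finitely many discs, proves the claim for $X^0$. The uniform entropy bound of Lemma 3(a) transfers it to $X$.

By Lemma 3(a), expected spending after $\tau$ therefore tends to zero uniformly. Let $I_i=(2\sigma^2)^{-1}E\int_{t_0}^\tau u_i^2\,dt$. Applying Itô's formula to the squares of the components of $w_t$, with Eq. (9), gives
$$2I_R\le C_1^2k^4+2C_1k^2(I_R+\lambda_RI_B),\qquad 2I_B\le4k^2+4k(I_B+\lambda_BI_R).$$
For small $k$, the sum of these inequalities yields $I_R+I_B\le Ck^2$. The first then yields $I_R\le C_0k^4$. ∎

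**Theorem 3.** *Let $\lambda_R>0$ and $\lambda_R+\lambda_B\ne2$, and let $\phi_R$ be bounded and Borel. Put*
$$\mathcal E^*=\frac{E\phi_R(X_T^0)-\inf\phi_R}{\lambda_R}.$$
*Every neutralizing sequence has $\liminf\mathcal E_B\ge\mathcal E^*$. For every $\eta>0$, some neutralizing sequence has $\limsup\mathcal E_B\le\mathcal E^*+\eta$.*

*Proof.* Normalize Blue's final conditions as in Theorem 2. Every subsequence of a neutralizing sequence has a further subsequence converging to a constant, with $c_R\le\inf\phi_R$ by Eq. (14). Lemma 3(c) gives $E\phi_R(X_T^m)\to E\phi_R(X_T^0)$. The lower bound follows from Eq. (8) and $\mathcal E_R\ge0$.

For the upper bound we superpose $J$ small ripples on successively finer scales. Put $c=\inf\phi_R$ and $\phi_R^j=c+(j/J)(\phi_R-c)$. For large $J$, Eq. (11) lets us choose $0<k\le k_0$ with $k=O(J^{-1/2})$ and $G(k)\ge\operatorname{osc}\phi_R/J$.

Fix $\varepsilon>0$. We claim that for each $j=0,\dots,J$ there is a smooth $\phi_B^j$, of stake at most $jk$, such that every equilibrium with final condition $(\phi_R^j,\phi_B^j)$ satisfies
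$$\mathcal O<\varepsilon,\qquad|v_R(S,y)-c|<\varepsilon,\qquad\mathcal E_R<\varepsilon+jC_0k^4.\tag{15}$$

For $j=0$, take $\phi_B^0=0$. For the inductive step, apply Theorem 1(b) with
$$\phi=(\phi_R^j,\ \phi_B^{j-1}-d),\qquad\psi=(\phi_R^{j-1},\ \phi_B^{j-1}).$$
Their difference lies in $K_k$ by Eq. (12). Suppose that for every $m$ the choice $\phi_B^j=\phi_B^{j-1}-d+\rho^m$ admitted an equilibrium $v^m$ violating Eq. (15). A subsequence would converge to an equilibrium $v$ with final condition $\psi$, which satisfies Eq. (15) at step $j-1$.

Along this subsequence the first two quantities in Eq. (15) converge. Red's spending before any $t_0<T$ converges by bounded convergence, so Lemma 6 gives $\limsup\mathcal E_R(v^m)\le\mathcal E_R(v)+C_0k^4$. Thus $v^m$ eventually satisfies Eq. (15). This contradiction proves the claim.

Now take $j=J$ and let $\varepsilon\to0$. We obtain a neutralizing sequence with stakes at most $Jk$. By Eq. (8),
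$$\limsup\mathcal E_B\le\mathcal E^*+JC_0k^4/\lambda_R=\mathcal E^*+O(1/J).$$
Choosing $J$ large completes the proof. ∎

For example, take the all-or-nothing payoff $\Phi_R(x)=\operatorname{sgn}x$ of [1] and a tied initial poll. The sharp bound on Blue's limiting expenditure $E\int_0^Tu_B^2\,dt$ is then $1/\lambda_R$, for every $\sigma$ and $T$.

## III. Application

We now turn to the inference problem of [1], where polls and troll-account activity serve as noisy observations of $X$ and $u_R$. We give the observer more information than this. The observer knows $\lambda_R$, $\lambda_B$, $\sigma$, and $y$, and sees $M$ independent elections. In each, $X$, $u_R$, and $u_B$ are recorded on a fixed finite set of dates in $(0,T)$, and $X_T$ is also recorded. Every record has an independent Gaussian error of known positive variance.

The quantity $D=\phi_R(1)-\phi_R(-1)$ expresses which of two results Red prefers, and by how much. Fix $k>0$ and $\ell\ge G(k)$. Let $r_M$ be the minimax mean absolute error in estimating $D$ over the following class:

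- $\phi_R$ is bounded by $\ell$ and has Lipschitz constant at most $\ell$;
- $\phi_B$ is any smooth function with values in $[0,k]$.

**Theorem 4.** *Let $\lambda_R>0$.*

(a) *Let $\psi$ be a bounded Lipschitz pair, and let $\phi_R$ be any bounded Borel function with $\operatorname{osc}(\phi_R-\psi_R)\le G(k)$. There are smooth $\rho^m$ with values in $[0,k]$ such that, for each $M$, the law of the data under $(\phi_R,\psi_B+\rho^m)$ converges in total variation to its law under $\psi$.*

(b) *For every $M$ and every set of dates, $r_M\ge G(k)$. For every $\eta>0$, we have $\limsup_{M\to\infty}r_M\le G(k)+\eta$ if the last date is close enough to $T$.*

*Proof.* For (a), put $c=\inf(\phi_R-\psi_R)$. By Eq. (12), Theorem 1(b) applies to $\phi=(\phi_R,\psi_B)$ and the Lipschitz target $\psi+(c,d)$. This target has the same policies as $\psi$. By Lemma 3(c), the error-free records converge almost surely. Adding the Gaussian errors turns this into convergence in total variation.

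For the lower bound in (b), let $\phi_R^\pm=\pm\frac12G(k)\max(-1,\min(x,1))$, so that $D=\pm G(k)$. Applying (a) to each with $\psi=0$ gives two members of the class whose data laws are at an arbitrarily small total variation distance $\delta$. Every estimator $\hat D$ satisfies
$$E_+|\hat D-G(k)|+E_-|\hat D+G(k)|\ge2G(k)(1-\delta).$$
Hence $r_M\ge G(k)$.

For the upper bound, let $t$ be the last date and $s$ its time to go. Put $D_t=v_R(s,1)-v_R(s,-1)$. Theorem 1(a) and Eq. (12) give $|D_t-D|\le G(k)+\eta$ throughout the class when $t$ is close to $T$. It remains to estimate $D_t$ uniformly consistently.

The closure of the class of equilibria is compact. On it, both $D_t$ and the law of the noisy record of $(X_t,u_R(t))$ are continuous, the latter in total variation. That law determines the error-free law, because the Gaussian characteristic function has no zeros. Since $X_t$ has full support, it then determines $p(s,\cdot)$ and hence $D_t$.

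By compactness, $D_t$ is a uniformly continuous function of the distribution function of this record, in the supremum norm. The empirical distribution function converges in that norm at a distribution-free rate. Choosing the nearest member of increasingly fine finite nets therefore gives a bounded, uniformly consistent estimator of $D_t$. ∎

Because $G$ is unbounded, part (a) has a strong consequence. Data generated by any bounded Lipschitz pair can be reproduced arbitrarily well with *any* bounded Red payoff, including one that favors the opposite candidate, if Blue's stake is large enough. This does not contradict the fit in [1], which restricts both payoffs to polynomials of fixed degree. It shows that a guaranteed error below $G(k)$ must rest on restrictions of that kind.

Two fitted pairs $(\lambda_R,\lambda_B)$ for the 2016 election appear in [1], one in the text and one in a figure caption. Both satisfy all of our assumptions on the coupling parameters.

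| $(\lambda_R,\lambda_B)$ | $\beta_1$ | $\beta_3$ | $(\beta_3-\beta_1)/\lambda_R$ |
|---|---|---|---|
| $(0.1432,\ 1.7847)$ | $-0.100$ | $1.239$ | $\approx9.4$ |
| $(0.849,\ 0.727)$ | $-0.342$ | $1.819$ | $\approx2.5$ |

By Theorem 2 and Eq. (11), neutralization requires Blue's stake to be at least the multiple of Red's stake shown in the last column. This multiple is asymptotically exact for large stakes.

## IV. Discussion and conclusion

We have determined how far the choice of Blue's final condition in [1] can be improved, for bounded payoffs and $\lambda_R\lambda_B<1$. Red's enjoyment of Blue's expenditure gives Blue control over Red's incentives, and the extent of that control is the function $G$ of Eq. (10). When $\lambda_R+\lambda_B\ne2$, it sets the largest attack that Blue can neutralize. When $\lambda_R>0$, it also sets the accuracy with which an observer can learn Red's preferences.

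Our results have several limitations. They do not cover $\lambda_R\lambda_B\ge1$, which includes the strongly coupled simulations of [1], or unbounded final conditions. The positive lower bound in Theorem 2 comes from compactness and is not explicit. In particular, for $\lambda_R=0$ we do not know whether it stays away from zero as $k\to\infty$. Theorem 3 likewise concerns sequences with bounded stakes.

Finally, our constructions use arbitrarily fine ripples, to which Blue responds on arbitrarily short time scales. Real services act at a finite speed. A useful extension would be to find how the least overturn probability and the estimation error depend on a bound on that speed, or on the slope of Blue's payoff.

## Appendix: Proof of Lemma 2

We use the standard interior estimates for the heat equation [12]. A bounded solution with a bounded source has a locally Hölder gradient, and a Hölder source gives local Hölder bounds on $v''$ and $\partial_sv$. Thus local bounds on $v$ and $v'$ for a solution of Eq. (1) give interior Hölder bounds on $v'$, $v''$, and $\partial_sv$.

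*(a)* After an arbitrarily small shift in time, we may assume that $v'$ is bounded. Suppose that there are solutions with $|v^j|\le N$ and $m_j=\sup\sqrt s\,|(v^j)'|\to\infty$. Choose $(s_j,x_j)$ at which $g_j=|(v^j)'(s_j,x_j)|$ satisfies $\sqrt{s_j}\,g_j\ge m_j/2$. The rescaled solutions
$$v^j(s_j+s/g_j^2,\ x_j+x/g_j),\qquad -g_j^2s_j/2\le s\le0,$$
have gradient of norm at most $2\sqrt2$, and of norm $1$ at the origin. A subsequence converges to a bounded solution on $(-\infty,0]\times\mathbb R$ with bounded derivatives and $|v'(0,0)|=1$.

For this solution $|\zeta|$ is bounded away from zero. Integrating Eq. (5) with $a=0$ against the heat kernel gives
$$\int_0^\infty\big(P_r|\zeta'(-r,\cdot)|^2\big)(0)\,dr<\infty.$$
Hence $r_j\big(P_{r_j}|\zeta'(-r_j,\cdot)|^2\big)(0)\to0$ along some sequence $r_j\to\infty$. By the Gaussian Poincaré inequality, the variance of $\zeta(-r_j,\cdot)$ under this heat kernel tends to zero. Along a subsequence its mean tends to some $a$, so $\big(P_{r_j}|\zeta(-r_j,\cdot)-a|^n\big)(0)\to0$.

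The same limit holds at every fixed $x$, since the $L^1$ distance between the kernels centered at $0$ and $x$ tends to zero. Equation (6) now gives $\zeta(0,\cdot)\equiv a$, contradicting $|v'(0,0)|=1$. This proves the bound on $v'$. The bound on $v''$ follows from the interior estimates at scale $\sqrt s$.

*(b)* Compactness follows from (a) and the interior estimates. If the final conditions converge in $L^1_{\rm loc}$ to $\phi$, then Eq. (6) with $r=0$ passes to the limit. This gives Eq. (7) for the limit.

*(c)* For smooth $\phi$, Duhamel's formula and the contraction principle give a local solution, which continues as long as $v$ and $v'$ stay bounded. The convex hull property bounds $v$, and (a) then bounds $v'$. The solution is therefore global. For Borel $\phi$, we mollify and apply (b).

If $\phi$ is Lipschitz, Eq. (6) gives $|v(s,x)-\phi(x)|\le C\sqrt s$. A difference quotient with step $s^{3/4}$, together with $|v''|\le C/s$, then gives $|v'|\le Cs^{-1/4}$. Duhamel's formula is thus valid from $s=0$.

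For two equilibria $v$ and $\tilde v$ with this final condition, the function $\Delta(s)=s^{1/4}\sup_x|v'-\tilde v'|$ is bounded and satisfies
$$\Delta(s)\le Cs^{1/4}\int_0^s(s-r)^{-1/2}r^{-1/2}\Delta(r)\,dr.$$
This forces $\Delta=0$ on an initial interval. It also extends any interval $(0,s_0]$ on which $\Delta$ vanishes. Hence $v'=\tilde v'$ on $(0,S]$, and Duhamel's formula gives $v=\tilde v$. ∎
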